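# On the rate of convergence of the conjugate gradient method with random errors in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate gradient method is studied in Lanczos form when an independent Gaussian error of relative size $\delta$ enters each step. With high probability, the recursively computed residual is bounded both above and below by the min-max error on the spectrum widened by $\delta$, up to polynomial factors in the width and in the residual. The spectrum may consist of separated simple eigenvalues, excited by the right-hand side and by the errors, and of intervals on which the spectral measure is well spread. The level $\delta$ must be polynomially small in the step number and the parameters of the problem. The lower bound proves, in this error model, that the delay predicted by Greenbaum and Strakoš does occur. For compact perturbations of the identity with polynomially separated eigenvalues of Weyl type, the superlinear acceleration stops after about $\ln(1/\delta)$ steps. An application to elliptic operators is given.

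## 1 Introduction

The error of the conjugate gradient method (CGM) usually passes through a sublinear, a linear and a superlinear phase. Axelsson and Karátson [2] established estimates for these phases in Hilbert space, in order to explain what happens for large discretized problems. Their superlinear estimate, like the bounds for large isolated eigenvalues in [3], spends one step on each outer eigenvalue and then disregards it. This presupposes exact steps. In a function space exact steps are not available, and for matrices rounding errors make the method return to the same eigenvalues repeatedly [7, 13].

The accepted description of this effect is due to Greenbaum [8]. She proved that the perturbed method converges at least as fast as the min-max bound for a set of tiny intervals around the eigenvalues. Greenbaum and Strakoš [9] found experimentally that such a widened spectrum also *predicts* the convergence. To our knowledge this converse has remained an observation. The lower bounds of Musco, Musco and Sidford [12] concern the polynomial approximation problem, not the iteration itself. Recent work includes a simplified stability analysis [4], forward stability for regular spectral measures [5], and particular rounding examples and precision bounds [17]. Related open problems are collected in [1].

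We prove the converse for Gaussian errors in the Lanczos recurrence (Theorem 1). Under the separation and nondegeneracy conditions of Definition 1, and for polynomially small $\delta$, the widths in the upper and lower bounds both equal $\delta$ up to polynomial factors. Thus even for a matrix, the actual rate of convergence is that of an operator with continuous spectrum.

In Section 4 we determine what is left of the superlinear phase. As an example we take $-\Delta u+qu=g$ on suitable boxes in $\mathbb R^d$, preconditioned by $-\Delta$ as in [2]. Up to logarithmic factors, the exact method needs at most $q^{d/(2d+2)}$ steps, whereas with errors of size $q^{-\mathrm{const}}$ it needs $q^{1/2}$ steps.

## 2 The exact and the perturbed method

Let $B$ be a bounded, self-adjoint, uniformly positive operator in a real Hilbert space $H$, of finite or infinite dimension. We solve
$$Bx=b,\qquad \|b\|=1,$$
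starting from $x_0=0$. A preconditioned equation has this form in the energy space of the preconditioner. For a compact set $\Sigma\subset\mathbb R$ let
$$E_k(\Sigma)=\min_{\deg P\le k,\ P(0)=1}\ \max_{x\in\Sigma}|P(x)|,\qquad \Sigma_\eta=\{x\in\mathbb R:\operatorname{dist}(x,\Sigma)\le\eta\}.$$

**(a) The exact method**

The minimizing property of the CGM gives
$$\|b-Bx_k\|\le \kappa(B)^{1/2}E_k(\sigma(B)). \tag{1}$$
If $B-I$ is a Hilbert–Schmidt operator, then by [2, Theorem 8] the relative error is at most
$$(3\ln K/k)^{k/2}\qquad(k\text{ even},\ k\ge 3\ln K), \tag{2}$$
where $K$ is the K-condition number of $B$.

**(b) The perturbed method**

We use the Lanczos form, on which the rounding error theory [14, 8] is built. Let $v_0=0$, $\beta_0=0$, $v_1=b$, and for $j\ge1$
$$\begin{aligned}
\alpha_j&=\langle Bv_j-\beta_{j-1}v_{j-1},v_j\rangle,\\
z_j&=Bv_j-\alpha_jv_j-\beta_{j-1}v_{j-1}+f_j,\\
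\beta_j&=\|z_j\|,\qquad v_{j+1}=z_j/\beta_j .
\end{aligned}\tag{3}$$
Here $f_j$ is the error made in step $j$. Let $T_j$ be the symmetric tridiagonal matrix with diagonal $\alpha_1,\dots,\alpha_j$ and off-diagonal $\beta_1,\dots,\beta_{j-1}$. The iterate is $x_j=[v_1,\dots,v_j]T_j^{-1}e_1$, where $e_i$ denotes a coordinate vector. Then
$$b-Bx_j=-(e_j^TT_j^{-1}e_1)z_j+[f_1,\dots,f_j]T_j^{-1}e_1. \tag{4}$$
The first term is the recursively computed residual. Its norm is
$$\rho_j=\beta_1\cdots\beta_j/|\det T_j| .$$
If all errors vanish, then this is the exact CGM.

## 3 The two-sided estimate

From now on the $f_j$ are independent, identically distributed, centred Gaussian vectors. In this section $\mathbb E\|f_j\|^2=\delta^2>0$. In particular $\beta_j>0$ almost surely.

**Definition 1** Let $Q\ge2$ and $1\le k\le Q$. A compact set $\Sigma$ with $\sigma(B)\subset\Sigma\subset[1/Q,1]$ is *admissible* if its components are at least $1/Q$ apart and each of them is of one of the following kinds:

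(i) a simple eigenvalue whose unit eigenvector $u$ satisfies $|\langle b,u\rangle|\ge1/Q$ and $\mathbb E\langle f_j,u\rangle^2\ge\delta^2/Q^2$;

(ii) an interval $J$ of length $|J|\ge1/Q$ such that $\|1_I(B)b\|\ge1/Q$ for every subinterval $I$ of length $|J|/(8k^2)$.

**Theorem 1** *There is an absolute constant $C_0$ with the following property. If $\Sigma$ is admissible and $\delta\le Q^{-2C_0}$, then with probability at least $1-1/Q$ there holds, for all $j\le k$,*
$$\frac1{70Q}\,E_j\big(\Sigma_{Q^{-C_0}\delta}\big)\ \le\ \rho_j\ \le\ 2\sqrt Q\;E_j\big(\Sigma_{Q^{C_0}\delta}\big), \tag{5}$$
*and $\big|\,\|b-Bx_j\|-\rho_j\big|\le Q^{C_0}\delta$.*

In the proof, $X=\mathcal O(Y)$ and $X\lesssim Y$ mean $|X|\le Q^cY$ with an absolute exponent $c$. For vectors and operators the norm is understood. Such estimates may be summed over $j\le k+1$. By taking $C_0$ large, we may assume that $\delta$ lies below any given absolute power of $1/Q$.

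Let $\mathcal E$ be the event that $\|f_j\|\le Q^2\delta$ for all $j\le k+1$. By Markov's inequality it fails with probability at most $1/(2Q)$. *All $\mathcal O$-estimates are made on $\mathcal E$.* Since $z_j-f_j$ is the projection of $Bv_j-\beta_{j-1}v_{j-1}$ onto $v_j^\perp$, we have
$$\beta_j\le2j,\qquad \omega_j:=\beta_j\langle v_{j+1},v_j\rangle=\langle f_j,v_j\rangle=\mathcal O(\delta),\qquad|\alpha_j|\le2 .$$
We put $z_0=0$ and $\omega_0=0$.

### 3.1 The upper bound

The following is a version of Greenbaum's theorem [8] with width linear in $\delta$. It is obtained by iterating Paige's orthogonal augmentation [15], and we claim no priority for it.

**Proposition 1** *Let $\mathcal B=B\oplus\dots\oplus B$ on $H^{k+1}$ and $\tilde b=(b,0,\dots,0)$. There is a self-adjoint operator $\tilde B=\mathcal B+\mathcal O(\delta)$ such that the exact method for $(\tilde B,\tilde b)$ produces $\alpha_j,\beta_j$ $(j\le k)$.*

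**Proof.** Let $V=[v_1,\dots,v_{k+1}]$, $T=T_{k+1}$ and $V^*V=I+U+U^T$, where $U$ is strictly upper triangular. Write $X\equiv Y$ if the first $k$ columns of $X-Y$ are $\mathcal O(\delta)$. This relation is preserved by left factors of norm $\mathcal O(1)$, and by upper triangular right factors of norm $\mathcal O(1)$.

By (3), $BV\equiv VT$. The matrix $TU-UT$ is upper triangular, and its first $k$ diagonal entries are $\omega_{j-1}-\omega_j$. Its entries with $i<j\le k$ agree with those of $TV^*V-V^*VT$, which are $\mathcal O(\delta)$ because $V^*BV$ is symmetric. Hence $TU\equiv UT$.

Put $W=(I+U)^{-1}$ and $S=UW=I-W$. Then
$$(VW)^*VW=I-S^TS,$$
so $\|S\|\le1$ and $\|W\|\le2$. From $TW-WT=W(UT-TU)W$ we get $TW\equiv WT$. Therefore $TS^m\equiv S^mT$ and $BVWS^m\equiv VWS^mT$ for $m\le k$.

Since $S^{k+1}=0$, the map $\mathcal V=(VWS^m)_{m=0}^k:\mathbb R^{k+1}\to H^{k+1}$ is an isometry. It satisfies $\mathcal Ve_1=\tilde b$ and $\mathcal B\mathcal V\equiv\mathcal VT$. Let $\Pi$ be the orthogonal projection onto the span of its first $k$ columns, and let $D=\mathcal VT\mathcal V^*-\mathcal B$. Then $D\Pi=\mathcal O(\delta)$, and
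$$\tilde B=\mathcal B+D\Pi+\Pi D-\Pi D\Pi$$
satisfies $\tilde B\mathcal Ve_j=\mathcal VTe_j$ for $j\le k$. $\square$

Applying (1) to $\tilde B$ gives the upper bound in (5). Moreover $T_j\ge 1/(2Q)$ for $j\le k$, so (4) gives the last assertion of Theorem 1.

### 3.2 The component along an isolated eigenvector

Fix an eigenvalue $\lambda$ of kind (i) with eigenvector $u$. The idea is to show that the iteration cannot get rid of $u$. The exact recurrence has a first integral $\Phi$, which the errors drive like a Brownian motion in the time $N_j=\sum_{i\le j}\langle v_i,u\rangle^2$. The component along $u$ can die out only when this time is close to an integer. At these few times, $\Phi$ is unlikely to be small enough to permit it.

**(a) Almost conserved quantities**

Let $R=(B-\lambda)^{-1}$ on $u^\perp$ and $Ru=0$, so that $\|R\|\le Q$. For $v,z\in H$ define
$$d=\langle v,u\rangle z-\langle z,u\rangle v,\qquad y=Rd,\qquad \Phi=\langle v,u\rangle\langle z,u\rangle+\langle y,d\rangle .$$
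Both $d$ and $y$ are orthogonal to $u$. The function $\Phi$ has the form of Uhlenbeck's integrals of the Neumann system, and the generating function used below is the classical device for such integrals [10, 11].

Let $d_j,y_j,\Phi_j$ be the values at $(v_j,z_j)$. Further, let
$$a_j=\langle v_j,u\rangle,\qquad \xi_j=\langle f_j,u\rangle,\qquad N_j=\sum_{i\le j}a_i^2,$$
$$\pi_j=\langle y_{j-1},v_j\rangle+N_{j-1}a_j,\qquad c_j=(2N_j-1)a_j-2\pi_j .$$
The numbers $a_j,N_j,\pi_j,c_j$ are $\mathcal O(1)$ and depend only on $f_1,\dots,f_{j-1}$. Also
$$\|y_j\|\le Q\beta_j(|a_j|+|a_{j+1}|). \tag{6}$$
We call $(w_j)_{j\le k+1}$ an *approximate solution* if
$$\beta_jw_{j+1}=(\lambda-\alpha_j)w_j-\beta_{j-1}w_{j-1}+\mathcal O(\delta)\qquad(1\le j\le k). \tag{7}$$

**Lemma 1** *The sequences $(a_j)$ and $(\pi_j)$ are approximate solutions. For $1\le j\le k$ there holds*
$$y_j=y_{j-1}+a_j(v_j-a_ju)+\mathcal O(\delta), \tag{8}$$
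$$\beta_j(a_j\pi_{j+1}-a_{j+1}\pi_j)=\Phi_j+\mathcal O(\delta\beta_j|a_{j+1}|),\qquad \Phi_j=\mathcal O(\delta), \tag{9}$$
$$c_j^2=a_j^2(1-4\|y_j\|^2)+\mathcal O(\delta), \tag{10}$$
$$\Phi_j=\Phi_{j-1}-\omega_{j-1}a_j^2+c_j\xi_j+2a_j\langle y_j,f_j\rangle+\mathcal O(\delta^2). \tag{11}$$

**Proof.** (i) For $(a_j)$, relation (7) is the $u$-component of (3). Further,
$$d_j=d_{j-1}+a_j(B-\lambda)v_j+a_jf_j-\xi_jv_j,$$
which gives (8). Consequently
$$\langle y_j,v_j\rangle=\pi_j+(1-N_j)a_j+\mathcal O(\delta)=\tfrac12(a_j-c_j)+\mathcal O(\delta). \tag{12}$$
Insert this and $\langle y_j,v_{j+1}\rangle=\pi_{j+1}-N_ja_{j+1}$ into
$$\Phi_j=\beta_j\big(a_ja_{j+1}+a_j\langle y_j,v_{j+1}\rangle-a_{j+1}\langle y_j,v_j\rangle\big).$$
The first part of (9) follows.

(ii) Let $X_j=y_j+N_ju$. Then $(B-\lambda)X_j=d_j$, $X_j=X_{j-1}+a_jv_j+\mathcal O(\delta)$ and $\beta_j\pi_{j+1}=\langle X_j,z_j\rangle$. Since $\omega_{j-1},\omega_j=\mathcal O(\delta)$, (3) yields
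$$\beta_j\pi_{j+1}=-\beta_ja_{j+1}+(\lambda-\alpha_j)(\pi_j+a_j)-\beta_{j-1}(\pi_{j-1}+a_{j-1})+\mathcal O(\delta).$$
The terms containing $a$ add up to $\mathcal O(\delta)$, so $(\pi_j)$ satisfies (7).

(iii) For complex $\zeta\notin\sigma(B)$ consider the bilinear form $[v,z]=\langle(B-\zeta)^{-1}v,z\rangle$, and let
$$D(v,z)=[v,v][z,z]-[v,z]^2+[v,z].$$
Substituting $(B-\zeta)^{-1}=(\lambda-\zeta)^{-1}\langle\cdot,u\rangle u+R+(\zeta-\lambda)R^2+\cdots$, we find
$$D=\frac{\Phi}{\lambda-\zeta}+\Psi+\cdots,\qquad \Psi=\langle Rv,v\rangle\langle Rz,z\rangle-\langle Rv,z\rangle^2+\langle Rv,z\rangle-\|y\|^2 .$$
Now take $v=v_j$, $w=\beta_{j-1}v_{j-1}$ and
$$z=z_j-f_j=(B-\zeta)v-w+(\zeta-\alpha_j)v.$$
The last term does not affect the Gram determinant. Hence
$$[v,v][z,z]-[v,z]^2=[v,v]\big(\alpha_j-\zeta-\omega_{j-1}+[w,w]\big)-(1-[v,w])^2,$$
$$[v,z]=1-[v,w]+(\zeta-\alpha_j)[v,v].$$
Adding these and using $D(v,w)=D(v_{j-1},z_{j-1})$, we obtain
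$$D(v_j,z_j-f_j)=D(v_{j-1},z_{j-1})-\omega_{j-1}[v_j,v_j]. \tag{13}$$
As $D(v_0,z_0)=0$, summation shows that $D(v_j,z_j)=\mathcal O(\delta)$ on the circle $|\zeta-\lambda|=1/(2Q)$. By Cauchy's formula, $\Phi_j$ and $\Psi(v_j,z_j)$ are $\mathcal O(\delta)$. This completes (9).

(iv) With $a=\langle v,u\rangle$, the definitions give the identity
$$\langle y,v\rangle^2-a\langle y,v\rangle+a^2\|y\|^2=\langle Rv,v\rangle\Phi-a^2\Psi .$$
Together with (12) this proves (10). Finally, the residues in (13) give $\Phi(v_j,z_j-f_j)=\Phi_{j-1}-\omega_{j-1}a_j^2$, while
$$\Phi_j-\Phi(v_j,z_j-f_j)=a_j\xi_j+2\langle y_j,a_jf_j-\xi_jv_j\rangle+\mathcal O(\delta^2).$$
Using (12) once more, we get (11). $\square$

**(b) The integer times**

Let $h$ be a parameter with $\delta^{1/14}\le h\le1/Q$. Until $h$ is fixed in Lemma 3, the exponents in $\mathcal O$ do not depend on it. An index $j\in\{0,\dots,k\}$ is called *low* if $\|y_j\|\le h^2$. The index $0$ is low.

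**Lemma 2** *If $t$ is low, then $\operatorname{dist}(N_t,\mathbb Z)=\mathcal O(h^4)$.*

**Proof.** It suffices to show that $N_t-N_s$ is within $\mathcal O(h^4)$ of an integer when $s<t$ are consecutive low indices. We use the inequality $\operatorname{dist}(\nu,\{0,1\})\le2|\nu(1-\nu)|$.

If $t=s+1$, then (8) gives $a_t^2(1-a_t^2)=\mathcal O(h^4)$, as required.

Let $t>s+1$. For $s<j<t$, (6) shows that $\beta_j(|a_j|+|a_{j+1}|)\gtrsim h^2$, and hence both factors are $\gtrsim h^2$. By (9) there are numbers $m_j=\mathcal O(h^{-2})$ with
$$(\pi_j,\pi_{j+1})=m_j(a_j,a_{j+1})+\mathcal O(\delta h^{-2}).$$
If also $j+1<t$, then the recurrences for $\pi$ and $a$ give $\pi_{j+2}-m_ja_{j+2}=\mathcal O(\delta h^{-4})$. Therefore $m_{j+1}-m_j=\mathcal O(\delta h^{-6})$. With $m=m_{s+1}$ we conclude that
$$\pi_j=ma_j+\mathcal O(\delta h^{-6})\qquad(s<j\le t).$$
Put $\nu_j=N_j-m$ and $\Delta_j=\|y_j\|^2-\nu_j(1-\nu_j)$. By (8),
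$$\|y_j\|^2-\|y_{j-1}\|^2=-2\nu_{j-1}a_j^2+a_j^2-a_j^4+\mathcal O(\delta h^{-6}).$$
That is, $\Delta_j-\Delta_{j-1}=\mathcal O(\delta h^{-6})$ for $s<j\le t$.

For one of the indices $j=s+1,s+2$ we have $|a_j|\gtrsim h^2$. There $c_j=(2\nu_j-1)a_j+\mathcal O(\delta h^{-6})$, so (10) gives $\Delta_j=\mathcal O(\delta h^{-10})=\mathcal O(h^4)$. Hence $\Delta_s$ and $\Delta_t$ are $\mathcal O(h^4)$. As $s$ and $t$ are low, both $\nu_s$ and $\nu_t$ lie within $\mathcal O(h^4)$ of $\{0,1\}$. $\square$

**(c) The effect of the random errors**

**Lemma 3** *Let $h=Q^{-c}$ with a sufficiently large absolute constant $c\ge8$. Then on $\mathcal E$, outside an event of probability at most $k\sqrt h$, every low index $t\ge1$ satisfies*
$$|\Phi_t|\ge h^{3/2}\delta/(2Q).$$

**Proof.** Let $\mathcal F_j$ be the $\sigma$-algebra generated by $f_1,\dots,f_j$. Put $\delta_u^2=\mathbb E\xi_j^2$ and $g_j=\operatorname{sign}(c_j)\xi_j/\delta_u$, with $\operatorname{sign}0=1$. Then $g_j$ is standard normal and independent of $\mathcal F_{j-1}$. On $\mathcal E$ we have $g_j=\mathcal O(1)$.

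Fix $1\le s\le k$, and let $M$ be the integer nearest to $N_s$ (the larger one in case of a tie). Define
$$l_s=a_s^2,\qquad l_j=(M-N_{j-1})_+-(M-N_j)_+\quad(s<j\le k),\qquad l_{k+1}=(M-N_k)_+,$$
and $Z_s=\sum_{j=s}^{k+1}\sqrt{l_j}\,g_j$. Each $l_j$ is $\mathcal F_{j-1}$-measurable, and their sum $a_s^2+(M-N_s)_+$ is $\mathcal F_{s-1}$-measurable. For real $\theta$, the partial products of $\exp(i\theta\sqrt{l_j}g_j+\theta^2l_j/2)$ form a bounded martingale. Hence, given $\mathcal F_{s-1}$, the variable $Z_s$ is normal with variance at least $a_s^2$. Therefore the event
$$\mathcal A_s:\qquad |a_s|\ge h\quad\text{and}\quad|\Phi_{s-1}-\omega_{s-1}a_s^2+\delta_uZ_s|\le\sqrt h\,\delta_u|a_s|$$
has probability at most $\sqrt h$.

Suppose that $\mathcal E$ occurs and no $\mathcal A_s$ does. Let $t\ge1$ be low, and let $s\le t$ be the last index with $|a_s|\ge h$. It exists because $|a_1|\ge1/Q$.

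Since $N_t-N_s\le kh^2$, Lemma 2 gives $N_t=M+\mathcal O(h^4)$ if $c$ is large. Hence $l_j=a_j^2+\mathcal O(h^4)$ for $s\le j\le t$, and $l_j=\mathcal O(h^4)$ for $j>t$. Thus
$$Z_s=\sum_{j=s}^t|a_j|g_j+\mathcal O(h^2).$$
Going backwards from $t$ in (8), we get $\|y_j\|=\mathcal O(h)$ for $s\le j\le t$. By (10), $|c_j|=|a_j|+\mathcal O(h|a_s|)$ for these $j$. Summing (11) and using $h^2\le h|a_s|$, we obtain
$$\Phi_t=\Phi_{s-1}-\omega_{s-1}a_s^2+\delta_uZ_s+\mathcal O(\delta h|a_s|).$$
For large $c$ the last term is at most $\frac12\sqrt h\,\delta_u|a_s|$. Since $\mathcal A_s$ fails,
$$|\Phi_t|\ge\tfrac12\sqrt h\,\delta_u|a_s|\ge h^{3/2}\delta/(2Q).\qquad\square$$

From now on $h$ is fixed, and its powers are absorbed in $\mathcal O$.

**Proposition 2** *Suppose that $\mathcal E$ and the conclusion of Lemma 3 hold. Then for each $j\le k$ there is a real symmetric matrix $T_j'=T_j+\mathcal O(\sqrt\delta)$ such that, for $C_0$ large enough,*
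$$|\det(x-T_j')|\le17Q\,\beta_1\cdots\beta_j\qquad(x\in\mathbb C,\ |x-\lambda|\le Q^{-C_0}\delta).$$

**Proof.** (i) We first construct an approximate solution with
$$|w_1|\ge1/Q,\qquad|w_j|\le3\quad(j\le k+1),\qquad\beta_j|w_jw_{j+1}|\gtrsim\delta\quad(j\le k). \tag{14}$$
Let $\pi_j'=\pi_j/\max(1,|\pi_1|,\dots,|\pi_{k+1}|)$. For each $j$, the numbers $\tau\in[-1,1]$ with
$$|a_j+\tau\pi'_j|<\frac{|a_j|+|\pi_j'|}{4(k+1)}$$
form a set of length at most $3/(2(k+1))$. Indeed, this set is empty unless $|a_j|\le2|\pi_j'|$. Choose $\tau$ outside all these sets, and put $w_j=a_j+\tau\pi_j'\pm\delta$, with the sign that increases the modulus.

Then (7) holds, and $|w_j|\gtrsim|a_j|+|\pi_j|+\delta$. The first two claims in (14) are clear, since $\pi_1=0$. For low $j$ the third follows from (9) and Lemma 3. For the other $j$ it follows from (6), because $|w_jw_{j+1}|\gtrsim\delta(|a_j|+|a_{j+1}|)$.

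(ii) By (14), one of $|w_j|$ and $\beta_j|w_{j+1}|$ is $\gtrsim\sqrt\delta$. We absorb the error of (7) in the corresponding coefficient:
$$\beta_j'w_{j+1}=(\lambda-\alpha_j')w_j-\beta_{j-1}w_{j-1},\qquad\alpha_j'=\alpha_j+\mathcal O(\sqrt\delta),\quad\beta_j'=\beta_j\big(1+\mathcal O(\sqrt\delta)\big).$$
Let $T_j'$ have diagonal entries $\alpha_i'$ and off-diagonal entries $\hat\beta_i=(\beta_i\beta_i')^{1/2}$. The sequence $\hat w_j=w_j\prod_{i<j}(\beta_i'/\beta_i)^{1/2}$ solves the associated symmetric recurrence at $\lambda$. Therefore
$$|\det(\lambda-T_j')|=\beta_1'\cdots\beta_j'\,|w_{j+1}/w_1|\le6Q\,\beta_1\cdots\beta_j .$$

(iii) Put $r_1=1$ and $r_{j+1}=\det(x-T_j')/\det(\lambda-T_j')$. Then $r_j\hat w_j$ solves the same recurrence at $x$, and Green's identity gives
$$\hat\beta_j\hat w_j\hat w_{j+1}(r_{j+1}-r_j)=(x-\lambda)\sum_{i\le j}\hat w_i^2r_i .$$
By (14), $|r_{j+1}-r_j|\le k^{-1}\max_{i\le j}|r_i|$ if $C_0$ is large. Thus $|r_{j+1}|\le e$, and $6e<17$. $\square$

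### 3.3 The lower bound

**Proof of Theorem 1.** It remains to prove the left inequality in (5). There are at most $Q$ eigenvalues of kind (i). Hence with probability at least $1-1/(2Q)-Qk\sqrt h\ge1-1/Q$, the event $\mathcal E$ occurs and Proposition 2 holds for all of them.

Fix $j\le k$, and put $\eta=Q^{-C_0}\delta$ and $r=\delta^{1/4}$. Let $\theta_1\le\dots\le\theta_j$ be the eigenvalues of $T_j$. Put $\theta_i^*=\lambda$ if $\theta_i$ is within $r$ of an eigenvalue $\lambda$ of kind (i), and $\theta_i^*=\theta_i$ otherwise. Let $P(x)=\prod_i(x-\theta_i^*)$.

At $x=0$, and on the $\eta$-neighbourhoods of the intervals of kind (ii), moving a zero changes its factor by $1+\mathcal O(r)$. At these points $|P(x)|$ and $|\det(x-T_j)|$ therefore agree within a factor $2$.

(i) Let $\lambda$ be of kind (i), and suppose that $m$ zeros were moved to it. The ordered eigenvalues of the corresponding matrix $T_j'$ satisfy $\theta_i'=\theta_i+\mathcal O(r^2)$. By Cauchy's inequality for a monic polynomial, there is $x'\in\mathbb C$ with $|x'-\lambda|=\eta$ and
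$$\prod_{\theta_i^*=\lambda}|x'-\theta_i'|\ge\eta^m .$$
Let $|x-\lambda|\le\eta$. For every other index $i$ we have $|x-\theta_i^*|\le(1+\mathcal O(r))|x'-\theta_i'|$. Indeed, either $\theta_i^*=\theta_i$ and $|\theta_i-\lambda|>r$, or $|\theta_i-\lambda|\ge1/(2Q)$. Hence
$$|P(x)|\le2|\det(x'-T_j')|\le34Q\,\beta_1\cdots\beta_j,$$
and so $|P(x)/P(0)|\le68Q\rho_j$.

(ii) Let $J$ be of kind (ii), and let $p(x)=\prod_i(1-x/\theta_i)$. By Proposition 1, $\rho_j=\|p(\tilde B)\tilde b\|$. Markov's inequality for polynomials gives an interval $I'\subset J$ of length $|J|/(4k^2)$ on which $|p|\ge\frac12\max_J|p|$. Let $I$ be its middle half. The $\sin\Theta$ theorem [6] states that
$$\|1_{\mathbb R\setminus I'}(\tilde B)\,1_I(\mathcal B)\|\le\frac{\|\tilde B-\mathcal B\|}{\operatorname{dist}(I,\mathbb R\setminus I')},$$
and the right side is $\mathcal O(\delta)$. Therefore $\|1_{I'}(\tilde B)\tilde b\|\ge1/(2Q)$, and $\max_J|p|\le4Q\rho_j$. By the Chebyshev growth bound, passing from $J$ to $J_\eta$ costs at most a factor $2$. Thus $|P/P(0)|\le32Q\rho_j$ on $J_\eta$.

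Together these estimates give $E_j(\Sigma_\eta)\le70Q\rho_j$. $\square$

**Remark 1 (Analysis of the estimate).** The theorem applies to every positive definite $n\times n$ matrix of norm $1$ with simple eigenvalues, provided $b$ has no vanishing eigencomponent and $\delta$ is small enough. For isotropic errors one takes $\Sigma=\sigma(B)$ and any $Q\ge2$ that bounds $k$, $\sqrt n$, $\kappa(B)$, the inverse gaps and the inverse moduli of the components of $b$. Intervals of kind (ii) cover continuous spectrum and densely filled parts of a discrete one. No dimension enters there, so the estimate can be mesh independent.

**Remark 2** Some assumption on the errors is necessary, since floating point arithmetic performs the Lanczos recurrence exactly for certain inputs [18]. Theorem 1 concerns the Gaussian model (3). It makes no assertion about deterministic rounding, the coupled two-term recurrences, or isolated multiple eigenvalues. The constant $C_0$ given by the proof is large.

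## 4 The superlinear phase with errors

We turn to operators
$$B=I+qL,\qquad q\ge1,$$
where $L$ has a complete orthonormal system of eigenvectors $u_i$ with eigenvalues $\mu_1>\mu_2>\dots\to0$. Let $\lambda_i=1+q\mu_i$. The errors have relative size $\delta$, that is, $\mathbb E\|f_j\|^2=\delta^2\|B\|^2$. We assume that, for some positive $\gamma,s,A,c_0,c$,
$$\begin{gathered}
\mu_i=c_0i^{-\gamma}\big(1+O(i^{-s})\big),\qquad \mu_i-\mu_{i+1}\ge ci^{-A},\\
|\langle b,u_i\rangle|\ge ci^{-A},\qquad \mathbb E\langle f_j,u_i\rangle^2\ge ci^{-A}\,\mathbb E\|f_j\|^2 .
\end{gathered}\tag{15}$$
In this section $c,C$ denote positive constants depending only on $L$ and the constants in (15). We put
$$\ell=\ln(1/\delta),\qquad \mathcal R=\ln\Big(1+\sqrt{\ell^{\gamma}/q}\Big).$$
Up to constant factors, $\mathcal R$ is the classical linear rate for the spectrum with its $\ell$ largest eigenvalues removed.

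**Theorem 2** *Let (15) hold, $k\ge2$ and $\delta\le(kq)^{-C}$. Then with probability at least $1-1/(kq)$,*
$$\rho_j\ge(kq)^{-C}e^{-Cj\mathcal R}\quad(j\le k),\qquad \rho_j\le(kq)^{C}e^{-cj\mathcal R}\quad(\ell\le j\le k).$$

**Proof.** We may assume that $s\le\min(1,\gamma/4)$ and that $\ell$ is large.

(1) *Reduction to Theorem 1.* Let $M=\lceil Ck^{2/s}\rceil\ge k$ and $\Sigma=[1,\lambda_M]\cup\sigma(B)$. We have $\mu_i-\mu_{i+1}\le C\mu_ii^{-s}$. Hence the upper half of any subinterval of $[1,\lambda_M]$ of relative length $1/(8k^2)$ contains an eigenvalue $\lambda_i$, and its index satisfies $i\le k^C$.

It follows that $\Sigma/\lambda_1$ is admissible for $B/\lambda_1$ with $Q=(kq)^C$. The scaling does not change $\rho_j$. By Theorem 1 it suffices to prove
$$E_j(\Sigma_{\sqrt\delta})\le2e^{-cj\mathcal R}\quad(\ell\le j\le k),\qquad E_j(\Sigma_{\lambda_1\delta^2})\ge e^{-Cj\mathcal R}. \tag{16}$$

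(2) *The upper estimate.* Let $\eta=\sqrt\delta$ and $n=\lfloor c\ell\rfloor$ with $c$ small. Let $P_0$ be the Chebyshev polynomial of degree $\lfloor j/2\rfloor$ for $J=[1-\eta,\lambda_n+\eta]$, normalized by $P_0(0)=1$. Then $\max_J|P_0|\le2e^{-cj\mathcal R}$. Put
$$P(x)=P_0(x)\prod_{i<n}(1-x/\lambda_i)^{m_i},\qquad m_i=\big\lceil 2j\ell^{-1}\ln(4\mu_i/\mu_n)\big\rceil .$$
Since $\sum_{i<n}\ln(4\mu_i/\mu_n)\le Cn$, we have $\sum m_i\le n+Cjn/\ell\le j/2$. Thus $\deg P\le j$.

On $J$ we have $|P|\le|P_0|$. For $i<n$ and $|x-\lambda_i|\le\eta$,
$$|P(x)|\le\eta^{m_i}(4\mu_i/\mu_n)^j\max_J|P_0|\le\max_J|P_0| .$$
This proves the first part of (16).

(3) *The lower estimate.* Now let $n=\lceil C_1\ell\rceil$ with $C_1$ large, and substitute $x=1+c_0qn^{-\gamma}z$. For $i\ge n$ put
$$t_i=(n/i)^\gamma,\qquad\tau_i=\mu_in^\gamma/c_0,\qquad I_i=[\tau_i,\tau_i(1+\delta^2i^{-A})].$$
The intervals $I_i$ correspond to subsets of $\Sigma_{\lambda_1\delta^2}$. The distance of $I_i$ from the other intervals is at least $c\tau_ii^{-A}$.

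For a measure $\nu$ write $U_\nu(z)=\int\ln|1-z/t|\,d\nu(t)$. We construct a probability measure on $\bigcup I_i$ for which this function is nonnegative on $\bigcup I_i$.

Let $\nu_r$ be the arcsine distribution on $[0,r]$. Then $U_{\nu_r}=0$ on $[0,r]$, and $U_{\nu_r}(z)=2\operatorname{arcosh}\sqrt{z/r}$ for $z>r$. With $\epsilon=s/(2\gamma)$, the probability measure
$$\nu=(\tfrac12+\epsilon)\int_0^1\nu_r\,r^{\epsilon-1/2}\,dr$$
has density at most $Ct^{-1/2}$. It also satisfies $U_\nu(z)\ge cz^{1/2+\epsilon}$ on $[0,2]$.

Let $\nu'$ be obtained by spreading the mass of each point of $(t_{i+1},t_i]$ uniformly over $I_i$. Then $\nu'(I_i)\le C\sqrt{t_i}/i$. A point $t$ is moved to points $t'$ with $|t'/t-1|\le Ce(t)$, where $e(t)=n^{-s}t^{2\epsilon}$.

Fix $z\in I_i$, so that $z\asymp t_i$ and $e(z)\asymp i^{-s}$. We split the integral at $|t-z|=C_2ze(z)$, with $C_2$ large.

* If $|t-z|>C_2ze(z)$, the move changes $\ln|1-z/t|$ by at most $Cze(t)/|t-z|$. The integral of this bound with respect to $\nu$ is at most $C\sqrt z\,i^{-s}\ln i$.
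* The remaining points have mass at most $C\sqrt z\,i^{-s}$, and $\ln|1-z/t|\le0$ there. After the move the integrand is at least $-C\ln i$ outside $I_i$. Its mean over $I_i$ is at least $-C(\ell+\ln i)$.

Therefore, for large $C_1$,
$$U_{\nu'}(z)\ge\sqrt z\,\Big(c\,(n/i)^{s/2}-Ci^{-s}\ln i-C\ell/i\Big)\ge0 .$$
In particular, $\nu'$ has finite logarithmic energy.

Let $P$ have degree at most $j$. Then
$$\ln|P|\le jU_{\nu'}+\ln\sup\nolimits_{\bigcup I_i}|P|$$
holds $\nu'$-almost everywhere. By the principle of domination [16, Theorem II.3.2], such an inequality for a measure of finite energy extends to the whole plane.

The point $x=0$ corresponds to $z=-Y$, where $Y=n^\gamma/(c_0q)$. There
$$U_{\nu'}(-Y)\le C\int_0^1\ln(1+2Y/t)\,t^{-1/2}dt\le C\ln(1+\sqrt Y)\le C\mathcal R .$$
This proves the second part of (16). $\square$

**Remark 3** In $j$ steps the exact method can remove a number of eigenvalues proportional to $j$. By Theorem 2 the perturbed method behaves, up to constant factors in the rate, as if it could remove only about $\ell$ of them. A second linear phase therefore follows the superlinear one. For fixed $q$ and $\gamma>1/2$, the bound (2) fails for $\rho_k$ with high probability when $\ell^C\le k\le\delta^{-c}$. At those steps $\rho_k$ is already far below $\delta$. For large $q$, however, the loss shows in the true residual, as follows.

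**Corollary 1** *Let (15) hold with constants independent of $q$. Let $\varepsilon=q^{-m}$, where $m$ is fixed and sufficiently large, and put*
$$k_0=(q\ln^2q)^{1/(2+\gamma)} .$$
*Then, for large $q$ and with constants that may also depend on $m$:*

*(1) the exact CGM reaches $\|b-Bx_j\|\le\varepsilon$ in at most $Ck_0$ steps;*

*(2) if $C\ln q\le\ell\le k_0$, then with probability at least $1-1/q$ the first step at which the perturbed method reaches this accuracy satisfies*
$$j\asymp\frac{\sqrt q\,\ln q}{\ell^{\gamma/2}}=k_0\Big(\frac{k_0}{\ell}\Big)^{\gamma/2}.$$

**Proof.** (1) Put a zero at each of the $\lceil k_0\rceil$ largest eigenvalues. For the rest of the spectrum use a Chebyshev polynomial of degree about $C(qk_0^{-\gamma})^{1/2}\ln q=Ck_0$, and apply (1).

(2) Apply Theorem 2 with $k=\lceil q\rceil$. Here $\mathcal R\asymp(\ell^\gamma/q)^{1/2}$, and for a sufficiently large constant $C$ we have $\ell\le C\mathcal R^{-1}\ln q\le k$. The factors $(kq)^{\pm C}$ are absorbed because $m$ is large. By Theorem 1, $\rho_j$ differs from the true residual norm by at most $\varepsilon/2$. $\square$

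In this range, retaining the count $O(k_0)$ thus requires a number of digits proportional to $k_0$, and such a number suffices.

**Example.** Let $d\le3$ and $\Omega=\prod_{i=1}^d(0,\pi2^{-(i-1)/(2d)})$. Consider
$$-\Delta u+qu=x_1\cdots x_d,\qquad u|_{\partial\Omega}=0,$$
in $H=H_0^1(\Omega)$, with $-\Delta$ as preconditioner. This is an instance of the last example of [2], with $L=(-\Delta)^{-1}$.

The eigenvalues of $-\Delta$ are $\sum_i2^{(i-1)/d}n_i^2$, and they are simple. The difference of two of them below $\Lambda$ is a nonzero algebraic integer whose conjugates are $O(\Lambda)$. Its modulus is therefore at least $c\Lambda^{1-d}$. Counting lattice points gives $\gamma=2/d$ and $s=1/d$. The sine coefficients of the right-hand side are proportional to $\pm1/(n_1\cdots n_d)$. Hence, after normalizing $b$, (15) holds for any error covariance that satisfies its last condition.

For $d=1,2,3$ the exact method needs at most $q^{1/4}$, $q^{1/3}$, $q^{3/8}$ steps, respectively, up to logarithmic factors. If $\delta$ is any sufficiently high fixed power of $1/q$, then with high probability the perturbed method needs
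$$j\asymp q^{1/2}(\ln q)^{1-1/d}$$
steps. This improves on the bound from the standard condition number only by the factor $(\ln q)^{1/d}$.

## 5 Conclusions

For small Gaussian errors in the Lanczos recurrence and admissible spectra, the min-max error on the widened spectrum determines the convergence of the CGM from both sides. The width equals the error level up to polynomial factors. For operators satisfying (15), the method gains the effect of removing about $\ln(1/\delta)$ eigenvalues and no more. In the elliptic example with large $q$, the exact-arithmetic iteration bound is consequently retained only when the working precision grows with the number of steps.
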